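\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Risk}{\mathcal{R}}

\title{Designs for many dose-response curves with common parameters: minimax rates and the arithmetic of the doses in the exponential model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dose-response curves which share parameters are analysed jointly in order to borrow strength between groups. We ask how much can be borrowed, and with which doses, when the number $M$ of groups grows, each group receives the same fixed design and the prior of the group-specific parameters is unknown. The errors are normal with known variance and the parameter ranges are compact. For smooth identifiable models we characterise the designs whose minimax mean squared error for the common parameters is of order $1/M$, and we find the exact constant. We then consider a common location and scale, with placebo and $k\ge2$ active doses. In the Emax and linear-in-log models every such design attains the order $1/M$. In the exponential model this requires an integer relation between the active doses, and for $k=2$ it holds if and only if their ratio is rational. For almost every choice of doses in this model, the minimax risk for the scale parameter is $M^{-1}\exp\{(\log M)^{1/(2k-1)+o(1)}\}$. For badly approximable doses we determine the exponent up to a constant factor.
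\end{abstract}

\section{Introduction}

When a drug is studied under several regimens, the dose-response curves often have the same placebo effect and the same scale and differ only in potency. \citet{feller} derived locally $D$-optimal designs for this situation. \citet{sk} made the designs robust by placing priors on the potencies, and considered saturated Bayesian $D$-optimal designs for the Emax, exponential and linear-in-log models. Both papers are motivated by the strength which the groups borrow from one another, and for a common location and scale both give explicit designs for two groups.

Borrowing matters most when the groups are numerous and small, as in screening experiments with many compounds or cell lines. The criteria just mentioned rest on the Fisher information, which describes the opposite limit of a few large groups. For $M$ groups of fixed size, each observed at placebo and at least two active doses, the Fisher information predicts a variance of order $1/M$ for the common parameters, with a constant depending smoothly on the doses. Since \citet{ns} it has been known that such predictions can fail when every group brings a parameter of its own. It is therefore not clear what precision a design really delivers.

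The estimation side of this problem has a large literature. \citet{kw} treated the group-specific parameters as a sample from an unknown prior. Estimating functions which are unbiased for every value of these parameters were studied by \citet{amari} and, under the name of functional differencing, by \citet{bonhomme}. \citet{chamberlain} showed that the information can vanish in binary response models, and \citet{nussbaum} gave a minimax bound for a linear functional relationship. The recent corrections of \citet{bjw} allow the number of groups to grow like a power of the group size. In the related errors-in-variables model, \citet{taupin} and \citet{bt} proved upper bounds, and the latter asked whether the parametric rate can always be reached. To the best of our knowledge, the dependence of the minimax rate on the doses has not been determined.

The aim of this paper is to determine it. We assume normal errors with known variance, compact parameter ranges, an unknown prior and the same design in all groups. Our main result concerns exponential curves with common location and scale, observed at placebo and $k\ge2$ active doses. For almost every such design no estimator of the scale attains the order $1/M$, and the minimax risk is
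\[
M^{-1}\exp\{(\log M)^{1/(2k-1)+o(1)}\}.
\]
This remains true if the prior is known up to an arbitrarily small fixed contamination. The order $1/M$ is restored as soon as two active doses have a rational ratio. The Fisher information cannot detect this distinction, and it does not arise in the Emax and linear-in-log models.

In Section \ref{secgen} we introduce the criterion and prove an equivalence theorem for the parametric rate. In Section \ref{secpar} we apply it to the three dose-response models. Section \ref{secrate} contains the main result, and Section \ref{secex} illustrates the consequences for a $D$-optimal design. The proofs are collected in the appendix.

\section{Minimax risk for regression models with common parameters}\label{secgen}

\subsection{Models and optimality criterion}

We consider the regression models
\begin{equation}\label{model}
Y_{ijl}=f(d_j,\theta,t_i)+\varepsilon_{ijl},\qquad i=1,\dots,M;\ j=0,\dots,k;\ l=1,\dots,n_j,
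\end{equation}
where the errors are independent $N(0,\sigma^2)$ variables and $\sigma^2$ is known. The parameter $\theta\in\Theta\subset\mathbb R^p$ is common to all groups. The parameters $t_1,\dots,t_M$ are drawn from a prior $\pi$ on $T\subset\mathbb R^q$, independently of each other and of the errors. A design $\xi$ consists of the doses $d_j$ and the numbers $n_j\ge1$, and $n=\sum_jn_j$ is the group size.

The vectors $Y_i=(Y_{i0},\dots,Y_{ik})^T$ of mean responses are sufficient, and given $t_i$,
\[
Y_i\sim N(\mu(\theta,t_i),\Sigma),\qquad \mu(\theta,t)=\big(f(d_j,\theta,t)\big)_{j=0}^k,\qquad \Sigma=\sigma^2\operatorname{diag}(1/n_j).
\]
We write $\E_{\theta,t}$ for the expectation under $N(\mu(\theta,t),\Sigma)$ and make the following assumption.
\begin{enumerate}
\item[(A)] The set $\Theta$ is compact and convex with non-empty interior $\Theta^\circ$, and $T$ is compact. The map $\mu$ is one-to-one on $\Theta\times T$, and it is continuous there together with its first two derivatives in $\theta$.
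\end{enumerate}
For a vector $v\neq0$ we assess a design by the minimax risk
\begin{equation}\label{risk}
\Risk_M(\xi,v)=\inf_{\hat\phi}\ \sup_{\theta\in\Theta}\ \sup_\pi\ \E(\hat\phi-v^T\theta)^2,
\end{equation}
where $\hat\phi$ runs over all estimators and $\pi$ over all priors on $T$.

\subsection{General results}

Let $\mathcal G_\theta$ be the set of functions $g$ on $\mathbb R^{k+1}$ with $\sup_t\E_{\theta,t}g^2<\infty$ and $\E_{\theta,t}g=0$ for all $t\in T$. For $g\in\mathcal G_\theta$ let $\dot g(t)$ be the gradient of $\theta'\mapsto\E_{\theta',t}g$ at $\theta$. Define
\begin{align}
J(\theta,u)&=\sup_{g\in\mathcal G_\theta}\ \inf_{t\in T}\big\{2u^T\dot g(t)-\E_{\theta,t}g^2\big\},\qquad u\in\mathbb R^p,\label{J}\\
V(\xi,v)&=\sup\big\{1/J(\theta,u):\ \theta\in\Theta^\circ,\ v^Tu=1\big\}.\label{V}
\end{align}
The function $J$ is non-negative and homogeneous of degree two in $u$. It measures the information in direction $u$ which one unbiased estimating function can guarantee under all priors. The following theorem shows that no other method of estimation does better.

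\begin{theorem}\label{get}
Suppose that {\rm(A)} holds and let $J_0=\inf\{J(\theta,u):\theta\in\Theta^\circ,\ |u|=1\}$.
\begin{enumerate}
\item[(1)] For every $v\ne0$ we have $\liminf_{M\to\infty}M\Risk_M(\xi,v)\ge V(\xi,v)$.
\item[(2)] If $J_0>0$, then $M\Risk_M(\xi,v)\to V(\xi,v)<\infty$ for every $v\neq0$.
\item[(3)] If $J_0=0$, then $M\Risk_M(\xi,v)\to\infty$ for at least one coordinate vector $v$.
\end{enumerate}
\end{theorem}

The link between unbiased estimating functions and information in mixture models is classical (see \citealp{amari}). Theorem \ref{get} adds that the bound is attained in the minimax sense. It requires no continuity of the estimating functions in $\theta$ and no smoothness of the prior.

\section{Designs for models with the same location and scale parameters}\label{secloc}

From now on $\theta=(\alpha,\beta)^T$ and
\begin{equation}\label{locscale}
f(d,\theta,t)=\alpha+\beta f_0(dt),
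\end{equation}
where $f_0(x)=x/(1+x)$ for the Emax model, $f_0(x)=e^x-1$ for the exponential model and $f_0(x)=\log(1+x)$ for the linear-in-log model. These are the models of Section 3.3 of \citet{sk}, with $t_i=1/\theta_2^{(i)}$. We take non-degenerate intervals
\[
\Theta=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+],\qquad T=[t_-,t_+],\qquad \beta_->0,\quad t_->0.
\]
All designs are placebo-controlled, that is,
\[
0=d_0<d_1<\dots<d_k\le d_{\max},\qquad k\ge2.
\]
We call a design saturated if $k=2$, since an individual curve has three parameters.

In each model $xf_0'(x)/f_0(x)$ is strictly monotone. Hence $f_0(d_2t)/f_0(d_1t)$ has a non-vanishing derivative in $t$, so that (A) holds and the Fisher information matrix is non-singular.

The placebo observations estimate $\alpha$ at the parametric rate. We therefore concentrate on $\beta$ and write $\Risk_M(\xi)$ and $V(\xi)$ for \eqref{risk} and \eqref{V} with $v=(0,1)^T$. Multiples of $g(y)=y_0-\alpha$ give $J(\theta,u)\ge n_0u_1^2/\sigma^2$, and by definition $J(\theta,u)\ge u_2^2/V(\xi)$. Thus $V(\xi)<\infty$ implies $J_0>0$, and Theorem \ref{get} yields
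\begin{equation}\label{limit}
\lim_{M\to\infty}M\Risk_M(\xi)=V(\xi)\in(0,\infty]
\end{equation}
for every design.

\subsection{Designs attaining the parametric rate}\label{secpar}

Let $\boldsymbol d=(d_1,\dots,d_k)$. For $m\in\mathbb Z^k$ put $|m|=\sum_j|m_j|$, and let $m^+$ and $m^-$ be the positive and negative parts of $m$. We define the integer relations of a design and its order by
\[
\mathcal L(\xi)=\{m\in\mathbb Z^k\setminus\{0\}:m\cdot\boldsymbol d=0\},\qquad r(\xi)=\min_{m\in\mathcal L(\xi)}\max(|m^+|,|m^-|),
\]
with $r(\xi)=\infty$ if $\mathcal L(\xi)$ is empty. We always have $r(\xi)\ge2$. For a saturated design with a rational ratio $d_1/d_2$, the order is the denominator of this ratio in lowest terms. Finally, let
\[
\varphi_m(t)=\sum_{j=1}^km_j(1-e^{-d_jt}).
\]

\begin{theorem}\label{three}
Consider model \eqref{locscale} with a placebo-controlled design $\xi$.
\begin{enumerate}
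\item[(1)] In the Emax and linear-in-log models $V(\xi)<\infty$.
\item[(2)] In the exponential model $V(\xi)<\infty$ if and only if for every $t\in T$ there is an $m\in\mathcal L(\xi)$ with $\varphi_m(t)\ne0$. This holds if two active doses have a rational ratio. In particular, a saturated design has $V(\xi)<\infty$ if and only if $d_1/d_2$ is rational.
\item[(3)] In the exponential model let $\sigma\ge\sigma_0>0$ and $r=r(\xi)<\infty$. Then
\[
V(\xi)\ge(c\,r\sigma^2)^r,\qquad\text{and for $k=2$ also}\qquad V(\xi)\le\frac{(C\,r\sigma^2)^r}{d_2^2(d_2-d_1)^2},
\]
where $c,C>0$ depend only on $n$, $d_{\max}$, $\Theta$, $T$ and $\sigma_0$.
\end{enumerate}
\end{theorem}

Let $\xi_{\rm eq}$ be a design with doses $0,d_{\max}/2,d_{\max}$. By part (3), $V(\xi_{\rm eq})\le C\sigma^4$. Comparing this with the lower bound in part (3) gives the following corollary.

\begin{corollary}\label{cor}
In the exponential model fix $n\ge3$, $d_{\max}$, $\Theta$ and $T$, and consider placebo-controlled designs of size $n$. For each $\sigma$, the designs with $V(\xi)\le V(\xi_{\rm eq})$ have bounded order, so that the saturated ones use only finitely many ratios $d_1/d_2$. If $\sigma$ is sufficiently large, they all have order two, and the saturated ones satisfy $d_2=2d_1$.
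\end{corollary}

\subsection{The exponential model with incommensurable doses}\label{secrate}

Almost every design has no integer relation. We now determine what such a design can achieve. We say that $\boldsymbol d$ is of type $\tau$ if, for some $c>0$,
\[
|m\cdot\boldsymbol d|\ge c|m|^{-\tau}\qquad\text{for all }m\in\mathbb Z^k\setminus\{0\}.
\]
The smallest possible type is $k-1$, and vectors of this type are called badly approximable. Any basis of a real number field of degree $k$ is an example, such as the geometric doses $d_j=10^{j/k}$. Lebesgue almost every vector is of type $\tau$ for all $\tau>k-1$, and so is every vector of rationally independent algebraic numbers \citep{schmidt}. For large $M$ put
\[
\psi_\tau(M)=\left(\frac{\log M\,\log\log M}{\log\log\log M}\right)^{1/(2\tau+1)}\log\log M .
\]

\begin{theorem}\label{rate}
Consider the exponential model with a fixed placebo-controlled design $\xi$ and a fixed $\sigma>0$, and let $M\to\infty$.
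\begin{enumerate}
\item[(1)] If $\boldsymbol d$ is of type $\tau$ for all $\tau>k-1$, then
\[
\Risk_M(\xi)=M^{-1}\exp\big\{(\log M)^{1/(2k-1)+o(1)}\big\}.
\]
\item[(2)] If $\boldsymbol d$ is of type $k-1$, there are $c,C>0$ such that for all large $M$
\[
M^{-1}e^{c\psi_{k-1}(M)}\le\Risk_M(\xi)\le M^{-1}e^{C\psi_{k-1}(M)}.
\]
\item[(3)] If $k=2$ and $d_1/d_2$ is any irrational number, there is a $c>0$ such that $\Risk_M(\xi)\ge M^{-1}e^{c\psi_1(M)}$ for infinitely many $M$.
\end{enumerate}
The lower bounds remain valid if $\alpha$ is known and the priors in \eqref{risk} are restricted to the form $(1-\kappa)\pi_0+\kappa\pi$, for any fixed prior $\pi_0$ and fixed $\kappa\in(0,1]$. The upper bounds hold conditionally on $t_1,\dots,t_M$, uniformly in their values.
\end{theorem}

The explanation is geometric. After rescaling, the mean responses at the active doses lie on the curve $t\mapsto(e^{d_1t},\dots,e^{d_kt})$. The expectation of an estimating function is an entire function of the means. Without an integer relation, no entire function other than zero vanishes on this curve. An estimating function must then be biased, and the rate reflects how small an entire function can be on the curve without being small near it. \citet{cp} studied Diophantine effects in polynomial inequalities on such curves for $k=2$. Here we need a different estimate, for entire functions of Gaussian growth, and a matching construction.

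For $k=2$ and $\alpha=0$ the model is an errors-in-variables regression of $Y_{i2}$ on the latent mean $x$ of $Y_{i1}$, with regression function $\beta\{(1+x/\beta)^{d_2/d_1}-1\}$. Theorem \ref{rate} thus also bears on the question of \citet{bt}. For this analytic regression function with an irrational exponent, the parametric rate cannot be attained uniformly over the latent distributions.

\section{Example}\label{secex}

Let $d_{\max}=1$, and suppose that each group receives the design which is $D$-optimal for an individual exponential curve at a guess $t=s$. By Theorem 2.2 of \citet{sk} with a one-point prior, or by equation (4.7) of \citet{feller}, this design has equal weights at
\[
0,\qquad d^*=\frac{e^s}{e^s-1}-\frac1s,\qquad 1.
\]
For every rational guess $s>0$ the number $e^s$ is irrational, and hence so is $d^*$. By Theorem \ref{three} none of these designs attains the parametric rate. For $s=1$ we have $d^*=1/(e-1)\approx0.582$. Since $e$ has irrationality exponent two, Theorem \ref{rate} gives the risk $M^{-1}\exp\{(\log M)^{1/3+o(1)}\}$.

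In practice the dose would be rounded, and the manner of rounding matters. The values $0.58$, $0.6$ and $0.5$ give designs of order $50$, $5$ and $2$. As $\sigma\to\infty$, their limits \eqref{limit} are of order $\sigma^{100}$, $\sigma^{10}$ and $\sigma^4$, respectively. For the last design the differences from placebo $X_{ij}=Y_{ij}-Y_{i0}$ have conditional means $x_1,x_2$ with $x_1^2=\beta(x_2-2x_1)$. Therefore
\[
\hat\beta=\frac{\sum_i\{X_{i1}^2-\sigma^2(1/n_0+1/n_1)\}}{\sum_i(X_{i2}-2X_{i1})}
\]
is $\sqrt M$-consistent under every prior.

This gain costs little in the classical sense. At $t=1$ the determinant of the information matrix for the doses $0,d,1$ is proportional to $\{e(e^d-1)-(e-1)de^d\}^2$, so the equidistant design has $D$-efficiency $98.2\%$.

Our comparisons are asymptotic in $M$. The extra factor in Theorem \ref{rate} grows slowly, and we make no claim about the number of groups at which it becomes visible for a given $\sigma$ and $n$.

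\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants which may change from line to line. We write $F_g(x)$ for the expectation of $g$ under $N(x,\Sigma)$.

\begin{lemma}\label{entire}
If $g$ has second moment at most one under $N(x,\Sigma)$, then $F_g$ extends to an entire function with $|F_g(x+w)|\le\exp(\bar w^T\Sigma^{-1}w/2)$ for $w\in\mathbb C^{k+1}$.
\end{lemma}
\begin{proof}
For $Y\sim N(x,\Sigma)$ we have
\[
F_g(x+w)=\E\big[g(Y)\exp\{w^T\Sigma^{-1}(Y-x)-w^T\Sigma^{-1}w/2\}\big].
\]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{get}}]
Put $\ell_t(g)=2u^T\dot g(t)-\E_{\theta,t}g^2$. By Lemma \ref{entire}, $|\dot g(t)|^2\le C\E_{\theta,t}g^2$. Hence $\ell_t(g)\le C|u|^2$, and $\ell_t(g)\ge0$ implies $\E_{\theta,t}g^2\le C|u|^2$.

\emph{Step 1: the lower bound.} Fix $\theta\in\Theta^\circ$ and $u$, and let $p_t$ be the density of $N(\mu(\theta,t),\Sigma)$. Let $T_1\subset T_2\subset\cdots$ be finite sets whose union is dense in $T$. Define $\mathcal G_N$ and $J_N$ like $\mathcal G_\theta$ and $J(\theta,u)$, with $T_N$ in place of $T$. Then $J_N$ decreases to a limit $J_\infty\ge J(\theta,u)$.

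Choose $g_N\in\mathcal G_N$ with $\ell_t(g_N)\ge\max(J_N-1/N,0)$ on $T_N$. A diagonal subsequence converges weakly in $L^2(p_t)$ for every $t\in\bigcup T_N$. The limit $g$ does not depend on $t$, because the densities are comparable on compact sets. For these $t$ we have $\E_{\theta,t}g=0$ and $\ell_t(g)\ge J_\infty$. By Lemma \ref{entire} and Fatou's lemma both relations extend to $T$. Thus $J_\infty=J(\theta,u)$, and the supremum in \eqref{J} is attained.

By the minimax theorem, $J_N$ is the minimum over priors on $T_N$ of
\[
I(\pi)=\sup_{g\in\mathcal G_N}\sum_t\pi_t\ell_t(g).
\]
Since $I$ is convex and bounded, $J_N$ is also its infimum over priors with all $\pi_t>0$. For such a prior let $p_\pi=\sum_t\pi_tp_t$, and let $s$ be the score of $p_\pi$ in the direction $u$. In $L^2(p_\pi)$ we have $\sum_t\pi_t\ell_t(g)=2\langle g,s\rangle-\|g\|^2$, and $\mathcal G_N$ is the orthogonal complement of the functions $p_t/p_\pi$. Hence $I(\pi)$ is the squared norm of the projection $s+\sum_th_tp_t/p_\pi$ of $s$ onto $\mathcal G_N$. This projection has mean zero, so $\sum_th_t=0$.

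Consequently $I(\pi)$ is the Fisher information at zero of the submodel $\epsilon\mapsto(\theta+\epsilon u,\pi+\epsilon h)$, whose information is continuous in $\epsilon$. If $v^Tu=1$, the van Trees inequality \citep{gl} gives $\liminf M\Risk_M(\xi,v)\ge1/I(\pi)$. This proves (1). Part (3) follows because $J(\theta,u)\ge(v^Tu)^2/V(\xi,v)$ for each coordinate vector $v$.

\emph{Step 2: choice of estimating functions.} Assume $J_0>0$, so that $V=V(\xi,v)<\infty$, and fix a small $\epsilon>0$. The constants $C$ below do not depend on $\epsilon$. Put
\[
\|\pi-\pi'\|=\sup\Big|\int\dot g\,d(\pi-\pi')\Big|,
\]
where the supremum is over $\vartheta\in\Theta^\circ$ and $g\in\mathcal G_\vartheta$ with $\sup_t\E_{\vartheta,t}g^2\le1$. By Lemma \ref{entire} these functions $\dot g$ are uniformly bounded and equicontinuous, so $\|\cdot\|$ is continuous under weak convergence.

We claim that for any $\vartheta\in\Theta^\circ$ and any prior $\hat\pi$ there is a $g\in\mathcal G_\vartheta$ with $\sup_t\E_{\vartheta,t}g^2\le C$ such that, whenever $\|\pi-\hat\pi\|\le\epsilon$,
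\begin{equation}\label{claim}
\Big|\int\dot g\,d\pi-v\Big|\le C\epsilon,\qquad\int\E_{\vartheta,t}g^2\,d\pi\le V+C\epsilon.
\end{equation}
The argument is in the spirit of \citet{elfving}. For a unit vector $u$ let $g_u$ attain $J=J(\vartheta,u)$, and put $x_u(\pi)=\int u^T\dot g_u\,d\pi$. Then $x_u(\pi)\ge J_0/2$ and
\[
\int\E_{\vartheta,t}g_u^2\,d\pi\le2x_u(\pi)-J\le x_u(\pi)^2/J.
\]
Thus $h_u=\sqrt J\,g_u/x_u(\hat\pi)$ satisfies $\int\E_{\vartheta,t}h_u^2\,d\pi\le1+C\epsilon$. The vectors $b_u=\int\dot h_u\,d\hat\pi$ satisfy $u^Tb_u=\sqrt J\ge u^Tv/\sqrt V$ for every unit vector $u$. By the separation theorem, $v/\sqrt V$ lies in their closed convex hull. A suitable finite convex combination of the $\sqrt Vh_u$ therefore satisfies \eqref{claim}.

For $\rho\ge1$ let $g^\rho(y)=g(y)1\{|y|\le\rho\}$. Then
\begin{equation}\label{trunc}
\begin{split}
|\E_{\theta,t}g^\rho-(\theta-\vartheta)^T\dot g(t)|&\le C|\theta-\vartheta|^2+Ce^{-c\rho^2},\\
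\E_{\theta,t}(g^\rho)^2&\le e^{C\rho|\theta-\vartheta|}\,\E_{\vartheta,t}g^2.
\end{split}
\end{equation}
The first line follows from Taylor's formula, Lemma \ref{entire} and the Cauchy--Schwarz inequality on $\{|y|>\rho\}$. The second follows by bounding the likelihood ratio on $\{|y|\le\rho\}$.

\emph{Step 3: a preliminary estimator.} By (A), the moments of $Y_i$ form a continuous one-to-one function on the compact set of pairs $(\theta,\pi)$. Hence finitely many of them determine the pair to any given accuracy. Matching these moments on $\lfloor\epsilon M\rfloor$ groups gives $\theta_0\in\Theta^\circ$ and $\hat\pi$ with $|\theta_0-\theta|\le\epsilon$ and $\|\hat\pi-\pi\|\le\epsilon$. By Markov's inequality for fourth moments this fails with probability $O(M^{-2})$, uniformly in $(\theta,\pi)$. We condition on a successful outcome.

Let $\delta_l=2^{-l}\epsilon$. We construct $\theta_1,\dots,\theta_L$ from fresh groups. At stage $l<L$ take, for each coordinate vector $v$, the function $g$ of Step 2 with $\vartheta=\theta_l$, truncated at $\rho=1/\delta_l$. If $|\theta_l-\theta|\le\delta_l$, then by \eqref{claim} and \eqref{trunc} its mean is within $C\epsilon\delta_l$ of $v^T(\theta-\theta_l)$, and its variance is at most $C$. For each coordinate take the median of $\lceil C(L-l)\rceil$ averages over $\lceil C\delta_l^{-2}\rceil$ groups each. For small $\epsilon$, the inequalities of Chebyshev and Hoeffding show that this estimates $\theta-\theta_l$ to within $\delta_l/4$, except with probability at most $32^{-(L-l)}$.

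Add the estimate to $\theta_l$, project onto $\{\vartheta\in\Theta:|\vartheta-\theta_l|\le\delta_l\}$, and let $\theta_{l+1}\in\Theta^\circ$ lie within $\delta_l/4$ of the projection. We take $\hat\pi$ and all $\theta_l$ from countable sets, so that the construction is measurable. A successful stage gives $|\theta_{l+1}-\theta|\le\delta_{l+1}$, and a first failure at stage $l$ still gives $|\theta_L-\theta|\le C\delta_l$. At most $C\delta_L^{-2}$ groups are used in total. Taking $L$ maximal subject to $C\delta_L^{-2}\le\epsilon M$, we obtain
\begin{equation}\label{fourth}
\E|\theta_L-\theta|^4\le C\delta_L^4\sum_{l\le L}(16/32)^{L-l}\le C(\epsilon M)^{-2}.
\end{equation}

\emph{Step 4: the final estimator.} Take $g$ from Step 2 for the given $v$ and $\vartheta=\theta_L$, and let $\rho=\log M$. Add the average of $g^\rho$ over the remaining groups to $v^T\theta_L$, and project onto the interval $v^T\Theta$. By \eqref{fourth} the event $|\theta_L-\theta|>M^{-1/5}$ has probability $o(1/M)$. Outside this event, \eqref{claim} and \eqref{trunc} bound the conditional variance by
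\[
(1+o(1))\frac{V+C\epsilon}{(1-2\epsilon)M}
\]
and the squared conditional bias by $C\epsilon^2|\theta_L-\theta|^2+o(1/M)$. The latter has expectation at most $C\epsilon/M+o(1/M)$. Letting $M\to\infty$ and then $\epsilon\to0$ proves (2).
\end{proof}

For the remaining proofs we use the unbiased estimators of \citet{stefanski}. Given $t$, the vector $X$ of differences from placebo in one group is normal with mean $x=(\beta f_0(d_jt))_{j=1}^k$ and known covariance. Let $Z$ be an independent centred normal vector with the same covariance. For a real polynomial or exponential sum $H$ put
\[
\hat H(X)=\E[H(X+\mathrm iZ)\mid X].
\]
The law of $X-x+\mathrm iZ$ is invariant under multiplication by complex numbers of modulus one. Hence
\begin{equation}\label{unb}
\E\hat H(X)=H(x),\qquad\E\hat H(X)^2\le\E|H(X+\mathrm iZ)|^2.
\end{equation}
We write $e^{\boldsymbol dt}=(e^{d_1t},\dots,e^{d_kt})$ and $z^\nu=\prod_jz_j^{\nu_j}$ for $\nu\in\mathbb N_0^k$.

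\begin{proof}[\textbf{Proof of Theorem \ref{three}}]
\emph{Upper bounds.} Suppose that $H=H_\beta$ vanishes at $(\beta f_0(d_jt))_j$ for all $t\in T$. Then $\hat H\in\mathcal G_\theta$, and its gradient is $(0,s(t))^T$, where $s(t)$ is the derivative of $\beta'\mapsto H((\beta'f_0(d_jt))_j)$ at $\beta$. If $s$ has no zero on $T$, inserting multiples of $\hat H$ in \eqref{J} gives
\begin{equation}\label{Vup}
V(\xi)\le\sup_\theta\frac{\max_t\E_{\theta,t}\hat H^2}{\min_ts(t)^2}.
\end{equation}
For the Emax model take $H=x_1(\beta-x_2)/d_1-x_2(\beta-x_1)/d_2$. Then
\[
s(t)=-\beta f_0(d_1t)f_0(d_2t)(1/d_1-1/d_2)<0.
\]
For the linear-in-log model take $H=(e^{x_1/\beta}-1)/d_1-(e^{x_2/\beta}-1)/d_2$. Then
\[
s(t)=\frac{(1+d_1t)\log(1+d_1t)}{\beta d_1}-\frac{(1+d_2t)\log(1+d_2t)}{\beta d_2}<0,
\]
because $(1+x)\log(1+x)/x$ is strictly increasing. Part (1) follows by compactness.

For the exponential model put $z_j=1+x_j/\beta$. Then $z^\nu$ equals $e^{(\nu\cdot\boldsymbol d)t}$ at $\beta'=\beta$, and its derivative in $\beta'$ there is
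\begin{equation}\label{slope}
\beta^{-1}e^{(\nu\cdot\boldsymbol d)t}\varphi_\nu(t).
\end{equation}
Under the condition in (2), compactness provides finitely many $m\in\mathcal L(\xi)$ with $\sum_m\varphi_m^2>0$ on $T$. The polynomial
\[
H=z_1\cdots z_k\sum_m(z^{m^+}-z^{m^-})\sum_jm_j(1-1/z_j)
\]
vanishes at $z=e^{\boldsymbol dt}$. By \eqref{slope}, $s(t)$ is a combination of the $\varphi_m(t)^2$ with positive coefficients. Hence $V(\xi)<\infty$.

If $d_i<d_j$ have a rational ratio, there is a relation $m$ supported on $\{i,j\}$ with $\lambda:=m_id_i=-m_jd_j\ge d_j$. For this relation
\[
\varphi_m(t)=\lambda\int_0^t(e^{-d_iy}-e^{-d_jy})\,dy\ge c\,d_j(d_j-d_i),
\]
so the condition holds. For $k=2$ take $H=z_1^r-z_2^{r'}$, where $d_1/d_2=r'/r$. Then $s(t)\ge c\,d_2(d_2-d_1)$, and \eqref{unb} gives $\E_{\theta,t}\hat H^2\le(Cr\sigma^2)^r$. With \eqref{Vup} this is the upper bound in (3).

\emph{Lower bounds.} Fix $\theta\in\Theta^\circ$ and $t\in T$, and let $g\in\mathcal G_\theta$ satisfy $\E_{\theta,t}g^2=1$. Write
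\begin{equation}\label{F}
F(z)=F_g\big(\alpha,\alpha+\beta(z_1-1),\dots,\alpha+\beta(z_k-1)\big)=\sum_\nu a_\nu z^\nu.
\end{equation}
By Lemma \ref{entire}, $|F(z)|\le C\exp(C|z|^2/\sigma^2)$. Cauchy's estimate on the polydisc of radius $\sigma|\nu|^{1/2}$ gives
\begin{equation}\label{cauchy}
|a_\nu|\le\{C/(\sigma^2|\nu|)\}^{|\nu|/2},\qquad\nu\ne0.
\end{equation}
The entire function $w\mapsto\sum_\nu a_\nu e^{(\nu\cdot\boldsymbol d)w}$ vanishes on $T$, and hence everywhere. Only finitely many exponents lie below any bound. Letting $w\to-\infty$ therefore shows successively that
\begin{equation}\label{classes}
\sum_{\nu:\,\nu\cdot\boldsymbol d=\lambda}a_\nu=0\qquad\text{for every }\lambda.
\end{equation}
By \eqref{slope}, the second component of $\dot g(t)$ is
\[
s=\beta^{-1}\sum_\nu a_\nu e^{(\nu\cdot\boldsymbol d)t}\varphi_\nu(t).
\]
Suppose that $\varphi_m(t)=0$ for all $m\in\mathcal L(\xi)$. Then $\varphi_\nu(t)$ is constant on each class in \eqref{classes}, so $s=0$. Hence $J(\theta,(0,1)^T)=0$ and $V(\xi)=\infty$, which completes (2).

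By the definition of $r$, each class contains at most one $\nu$ with $|\nu|<r$. By \eqref{classes} its coefficient is bounded by the sum of the moduli of the other coefficients in the class. Since $|\varphi_\nu|\le|\nu|$, \eqref{cauchy} gives
\[
|s|\le\frac2\beta\sum_{|\nu|\ge r}|a_\nu||\nu|e^{(\nu\cdot\boldsymbol d)t}\le\sum_{l\ge r}\Big(\frac C{\sigma^2l}\Big)^{l/2}\le\Big(\frac{C'}{\sigma^2r}\Big)^{r/2}.
\]
Thus $J(\theta,(0,1)^T)\le\{C'/(\sigma^2r)\}^r$, which completes (3).
\end{proof}

We turn to Theorem \ref{rate}. From here on constants may depend on the design and on $\sigma$. The lower bound rests on the following lemma.

\begin{lemma}\label{small}
Fix $\tau,K\ge1$ and $c_0,C_0>0$. There is a $c_1>0$ such that the following holds for all large integers $D$. Suppose that
\begin{equation}\label{sep}
|m\cdot\boldsymbol d|\ge c_0D^{-\tau}\qquad\text{for all }m\in\mathbb Z^k\text{ with }0<|m|\le2D.
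\end{equation}
Let $F$ be entire on $\mathbb C^k$ with $|F(z)|\le C_0e^{C_0|z|^2}$, and let $|F(e^{\boldsymbol dt})|\le e^{-L}$ for $t\in T$, where $L\ge D^{2\tau+1}\log\log D/\log D$. Then $|F(z)|\le D^{-c_1D}$ whenever $\max_j|z_j|\le K$.
\end{lemma}
\begin{proof}
Put $G(w)=F(e^{\boldsymbol dw})$, $R=(\log D)/(2d_k)$ and $S=2\pi D^\tau/c_0$, so that $S\ge R$ for large $D$. In the half-plane $\operatorname{Re}w\le R$ we have $\log|G|\le CD$.

Let $\omega$ be the harmonic measure of $T$ in $\{\operatorname{Re}w<R\}\setminus T$, and let $t_0$ be the midpoint of $T$. Comparison with a fixed slit disc shows that $\omega\ge c$ for $|w-t_0|\le t_+-t_-$. On the boundary circle of this set, the Green function $\log|(w-2R+t_0)/(w-t_0)|$ of the half-plane is at most $C\log R$. The maximum principle therefore gives
\[
\omega(\mathrm is)\ge\frac c{\log R}\log\Big(1+\frac{4R(R-t_0)}{s^2+t_0^2}\Big)\ge\frac{cR^2}{S^2\log R},\qquad|s|\le S.
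\]
By the two-constants theorem \citep{ransford},
\[
\log|G(\mathrm is)|\le CD-L\,\omega(\mathrm is)\le-cD\log D,\qquad|s|\le S.
\]

Write $F=\sum a_\nu z^\nu$. As in \eqref{cauchy} we have $|a_\nu|\le(C/|\nu|)^{|\nu|/2}$, and so
\begin{equation}\label{tail}
\sum_{|\nu|>D}|a_\nu|K^{|\nu|}\le D^{-D/3}.
\end{equation}
Hence $P(s)=\sum_{|\nu|\le D}a_\nu e^{\mathrm i(\nu\cdot\boldsymbol d)s}$ satisfies $|P|\le D^{-cD}$ on $[-S,S]$. By \eqref{sep} its frequencies are at least $\gamma=2\pi/S$ apart. For such sums the inequality of \citet{mv} states that
\[
\int_{-S}^S|P(s)|^2ds\ge(2S-2\pi/\gamma)\sum_{|\nu|\le D}|a_\nu|^2.
\]
Thus $|a_\nu|\le2D^{-cD}$ for $|\nu|\le D$. Together with \eqref{tail} this gives $|F(z)|\le2(D+1)^kK^DD^{-cD}+D^{-D/3}$, which proves the assertion.
\end{proof}

For the upper bound we first record a standard transference argument (see \citealp{cassels}).

\begin{lemma}\label{cover}
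Let $\boldsymbol d$ be of type $k-1+\epsilon$ with $0\le\epsilon<1$, and put
\[
\tau'=\frac{(k-1)(1-\epsilon)}{1+(k-1)\epsilon}.
\]
For $i\in\{1,2\}$, all large $H$ and all $x\ge CH$ there is a $\nu\in\mathbb N_0^k$ with $\nu_j\le H$ for $j\ne i$ and $|\nu\cdot\boldsymbol d-x|\le CH^{-\tau'}$.
\end{lemma}
\begin{proof}
For large $Q$, the body $B=\{y:|y_j|\le Q\ (j\ne i),\ |y\cdot\boldsymbol d|\le Q^{1-k}\}$ has volume $2^k/d_i$. By the type condition its first successive minimum with respect to $\mathbb Z^k$ is at least $cQ^{-\epsilon}$. By Minkowski's second theorem the product of the $k$ minima is at most $d_i$, so the last one is at most $CQ^{(k-1)\epsilon}$. Hence every translate of $C'Q^{(k-1)\epsilon}B$ contains a lattice point.

Choose $Q$ with $H/2=C'Q^{1+(k-1)\epsilon}$, and centre the translate at the point $y$ with $y_j=H/2$ for $j\ne i$ and $y\cdot\boldsymbol d=x$. A lattice point $\nu$ in it has the required properties, since $x\ge CH$ forces $\nu_i\ge0$.
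\end{proof}

The next lemma constructs a polynomial which is very small on the exponential curve. Its positive terms are mainly powers of $z_1$ and its negative terms mainly powers of $z_2$. This will prevent cancellation at a wrong value of the scale.

\begin{lemma}\label{nodes}
Under the assumptions of Lemma \ref{cover}, fix $s_0>0$ and a sufficiently small $\eta>0$. There is an $A>0$ such that the following holds for all large integers $N$, with
\[
R=(\log N)/d_1,\qquad D=A(NR)^{1/(2\tau'+1)}.
\]
There are $\nu_1,\dots,\nu_N\in\mathbb N_0^k$ with $\lambda_l=\nu_l\cdot\boldsymbol d\in[D/2,4N/R]$ and real weights $w_l\ne0$ such that
\begin{enumerate}
\item[(a)] $\nu_{lj}\le\eta D$ for all $j\ne1$ if $w_l>0$, and for all $j\ne2$ if $w_l<0$;
\item[(b)] $|w_l|\le e^{CRD-R\lambda_l}$ for all $l$, and $\max_l|w_l|\ge e^{-CRD}$;
\item[(c)] $|\sum_lw_le^{\lambda_ls}|\le(C/R)^N$ for $0\le s\le s_0$.
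\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda=2N/R$, so that $D=o(\Lambda)$. The Marchenko--Pastur law $\omega_0$ on $[0,\Lambda]$ has density $\frac2{\pi\Lambda}\sqrt{(\Lambda-y)/y}$. Its logarithmic potential is well known to be linear on the support:
\[
\int\log|x-y|\,d\omega_0(y)=\log\frac\Lambda{4e}+\frac{2x}\Lambda,\qquad0\le x\le\Lambda.
\]
Outside $[0,\Lambda]$ the integral is at least its value at the nearer end-point. Let $\omega$ be the convolution of $\omega_0$ with the uniform law on $[D,2D]$, and put
\[
W(x)=N\int\log|x-y|\,d\omega(y)-N\log\frac\Lambda{4e}.
\]
Then
\begin{equation}\label{W}
W(x)\ge R(x-3D)\ \text{ for }x\le\Lambda+3D,\qquad W(x)\le Rx\ \text{ for }2D\le x\le\Lambda.
\end{equation}

An interval of length $D$ has $\omega_0$-mass at most $2\sqrt{D/\Lambda}$. Hence $N\omega$ has density at most $1/\gamma$, where
\[
\gamma=\frac{\sqrt{D\Lambda}}{2N}=2^{-1/2}A^{\tau'+1/2}D^{-\tau'}.
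\]
The quantiles $x_l\in[D,\Lambda+2D]$ of $\omega$ at the levels $l/N$, $l=1,\dots,N$, are therefore at least $\gamma$ apart. Apply Lemma \ref{cover} with $H=\eta D$ and $x=x_l$, taking $i=1$ if $N-l$ is even and $i=2$ otherwise. For large $A$ this gives $\nu_l$ with $|\lambda_l-x_l|\le\gamma/4$. Define
\[
w_l=\Big(\frac\Lambda{4e}\Big)^N\prod_{h\ne l}\frac1{\lambda_l-\lambda_h}.
\]
The sign of $w_l$ is $(-1)^{N-l}$, which proves (a).

The sum in (c) is $(\Lambda/4e)^N$ times the divided difference of $\lambda\mapsto e^{\lambda s}$ at $\lambda_1,\dots,\lambda_N$. By the mean value theorem for divided differences, its modulus is at most
\[
\Big(\frac\Lambda{4e}\Big)^N\frac{s^{N-1}e^{2\Lambda s}}{(N-1)!}\le(C/R)^N.
\]

For (b), note that the counting function of the $\lambda_h$ differs from the distribution function of $N\omega$ by at most two. On $[0,2\Lambda]$ the function $y\mapsto\log\max(|\lambda_l-y|,\gamma/2)$ has modulus and total variation $O(\log N)$. Its integral with respect to $N\omega$ differs from that of $\log|\lambda_l-y|$ by at most one, and the two functions agree at $\lambda_h$ for $h\neq l$. Integration by parts therefore gives
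\[
\log|w_l|=-W(\lambda_l)+O(\log N).
\]
Finally $N\omega([3D,4D])\ge cD/\gamma\to\infty$, so some $\lambda_l$ lies in $[2D,5D]$. Now (b) follows from \eqref{W}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}}]
\emph{Lower bounds.} We show that for large $D$
\begin{equation}\label{finite}
M\Risk_M(\xi)\ge D^{cD}\quad\text{if \eqref{sep} holds and}\quad\log M\ge4D^{2\tau+1}\frac{\log\log D}{\log D}.
\end{equation}
We use Le Cam's two-point method and obtain the priors by convex duality, a device developed systematically by \citet{pw}.

Fix $\alpha$ and $\beta\in(\beta_-,\beta_+)$. Let $\beta'=\beta+\delta$ with $0<\delta\le M^{-1/3}$. Let $\mathcal P$ and $\mathcal P'$ be the sets of densities of $Y_i$ under $\beta$ and $\beta'$, as the prior runs over the class $(1-\kappa)\pi_0+\kappa\pi$. Put $\varrho(y)=\exp(-\frac34y^T\Sigma^{-1}y)$. The means are bounded, so all these densities are at least $c\varrho$, and both sets are compact and convex in $L^2(dy/\varrho)$. Let $\Delta$ be their distance. A closest pair has $\chi^2$-divergence at most $C\Delta^2$.

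Suppose that $\Delta>0$. By separation there is a $g$ with $\int g^2\varrho=1$ and
\begin{equation}\label{dual}
\int g(p'-p)\ge\Delta\qquad\text{for all }p\in\mathcal P,\ p'\in\mathcal P'.
\end{equation}
Define $F$ by \eqref{F}. The Cauchy--Schwarz inequality shows that $F$ is entire with $|F(z)|\le Ce^{C|z|^2}$. Given $t$, the mean of $g$ is $F(e^{\boldsymbol dt})$ under $\beta$. Under $\beta'$ it is the value of $F$ at a point within $C\delta$ of $e^{\boldsymbol dt}$.

Take for $\pi$ the point mass at $t$ in $p$ and the point mass at $t'$ in $p'$. Then \eqref{dual} gives
\[
\kappa\{F(e^{\boldsymbol dt'})-F(e^{\boldsymbol dt})\}\ge-C\delta\qquad\text{for all }t,t'\in T.
\]
After subtracting a bounded constant from $F$, we thus have $|F(e^{\boldsymbol dt})|\le C\delta\le M^{-1/4}$ on $T$. By Lemma \ref{small} and Cauchy's estimate, the gradient of $F$ is at most $CD^{-c_1D}$ on a fixed polydisc containing all the points above. Using the same prior in $p$ and $p'$ in \eqref{dual}, we find
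\[
\Delta\le C\delta D^{-c_1D}.
\]
This also holds if $\Delta=0$.

Choose $\delta=M^{-1/2}D^{c_1D/2}$, which is admissible because $D\log D=o(\log M)$. The closest pair then has $\chi^2$-divergence at most $1/M$, so the $M$-fold products have divergence at most $e-1$. The two-point bound gives $\Risk_M(\xi)\ge c\delta^2$, which proves \eqref{finite}.

If $\boldsymbol d$ is of type $\tau$, then \eqref{sep} holds for all $D$. The largest $D$ allowed in \eqref{finite} gives
\begin{equation}\label{low}
\log\{M\Risk_M(\xi)\}\ge c\,\psi_\tau(M).
\end{equation}
For (3), let $r$ be the denominator of a convergent of $d_1/d_2$. The best approximation property of convergents gives $|m\cdot\boldsymbol d|\ge d_2/(2r)$ for $0<|m|<r$. Hence \eqref{sep} holds with $\tau=1$ and $D=\lfloor(r-1)/2\rfloor$. Take the smallest $M$ allowed in \eqref{finite} and let $r\to\infty$.

\emph{Upper bounds.} Let $\beta$ be the true scale and $b\in[\beta_-,\beta_+]$ a trial value. For $t\in T$ let $x_j=\beta(e^{d_jt}-1)$, and write $1+x_j/b=e^{d_js_j}$. Then $s_j=h(d_j)/d_j$, where
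\[
h(d)=\log\{1+\zeta(e^{dt}-1)\},\qquad h''(d)=\frac{\zeta(1-\zeta)t^2e^{dt}}{\{1+\zeta(e^{dt}-1)\}^2},\qquad\zeta=\beta/b.
\]
Since $h(0)=0$, the derivative of $h(d)/d$ is $\int_0^1yh''(yd)\,dy$. Therefore, uniformly in $\beta$, $b$ and $t$, we have $0<s_j\le s_0$ for a constant $s_0$ and
\begin{equation}\label{order}
c\le\frac{s_i-s_j}{\beta-b}\le C\qquad\text{for }i<j,\ b\ne\beta.
\end{equation}
If $b=\beta$, all $s_j$ equal $t$.

Apply Lemma \ref{nodes} with $N=\lceil2\log M/\log\log\log M\rceil$. For large $M$ the bound in (c) is at most $1/M$, and $RD\le C\psi_{\tau'}(M)$. Define
\[
H_b(x)=\sum_{l=1}^Nw_l\prod_{j=1}^k(1+x_j/b)^{\nu_{lj}}.
\]
Put $\bar s=(s_1+s_2)/2$ and $y_l=\sum_j(\nu_{lj}d_j/\lambda_l)s_j-\bar s$. Then
\begin{equation}\label{split}
H_b(x)=\sum_lw_le^{\lambda_l\bar s}+\sum_lw_le^{\lambda_l\bar s}(e^{\lambda_ly_l}-1).
\end{equation}
By (c) the first sum has modulus at most $1/M$. By (a), the weighted average defining $y_l$ puts weight at least $1-C\eta$ on $s_1$ if $w_l>0$, and on $s_2$ if $w_l<0$. Here $C$ depends only on $\boldsymbol d$. If $\eta$ is small enough, \eqref{order} gives $\operatorname{sign}(w_l)\,y_l/(\beta-b)\ge c$.

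Thus every term of the second sum in \eqref{split} has the sign of $\beta-b$. By (b), one of them has modulus at least $e^{-CRD}|\beta-b|$. This holds for every $t\in T$. Now condition on $t_1,\dots,t_M$, and let $\Psi(b)$ be the average of $H_b(x)$ over the $M$ groups. We conclude that
\begin{equation}\label{signal}
|\Psi(\beta)|\le1/M,\qquad|\Psi(b)|\ge e^{-CRD}|\beta-b|-1/M.
\end{equation}

Let $\hat\Psi(b)$ be the average of the estimators $\hat H_b(X)$ from \eqref{unb}, and let $\hat\beta$ be the smallest minimiser of $|\hat\Psi|$ on $[\beta_-,\beta_+]$. Expand the $l$th product in $H_b$ into monomials in $x$, and bound $1/b$ by $1/\beta_-$. By \eqref{unb}, the estimator of a monomial of degree $j\le|\nu_l|$ has variance at most $(C|\nu_l|)^j$. Independence of the groups and Minkowski's inequality give
\[
\Big(\E\sup_b|\hat\Psi(b)-\Psi(b)|^2\Big)^{1/2}\le M^{-1/2}\sum_l|w_l|(C|\nu_l|)^{|\nu_l|/2}.
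\]
We have $|\nu_l|\le\lambda_l/d_1$, and $C|\nu_l|\le N$ for large $N$. Hence $(C|\nu_l|)^{|\nu_l|/2}\le e^{R\lambda_l/2}$, and by (b) the right-hand side is at most $M^{-1/2}e^{CRD}$. Since $|\Psi(\hat\beta)|\le|\Psi(\beta)|+2\sup_b|\hat\Psi(b)-\Psi(b)|$, it follows from \eqref{signal} that
\begin{equation}\label{up}
\E(\hat\beta-\beta)^2\le M^{-1}e^{C\psi_{\tau'}(M)},
\end{equation}
uniformly in $\theta$ and $t_1,\dots,t_M$.

If $\boldsymbol d$ is of type $k-1$, then \eqref{low} and \eqref{up} hold with $\tau=\tau'=k-1$, which proves (2). Under the assumption of (1) they hold with $\tau$ and $\tau'$ arbitrarily close to $k-1$, which proves (1).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amari and Kawanabe(1997)]{amari} Amari, S. and Kawanabe, M. (1997) Information geometry of estimating functions in semi-parametric statistical models. \emph{Bernoulli}, \textbf{3}, 29--54.

\bibitem[Bonhomme(2012)]{bonhomme} Bonhomme, S. (2012) Functional differencing. \emph{Econometrica}, \textbf{80}, 1337--1385.

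\bibitem[Bonhomme et al.(2026)]{bjw} Bonhomme, S., Jochmans, K. and Weidner, M. (2026) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, version of August 2026.

\bibitem[Butucea and Taupin(2008)]{bt} Butucea, C. and Taupin, M.-L. (2008) New $M$-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{44}, 393--421.

\bibitem[Cassels(1957)]{cassels} Cassels, J. W. S. (1957) \emph{An Introduction to Diophantine Approximation}. Cambridge University Press.

\bibitem[Chamberlain(2010)]{chamberlain} Chamberlain, G. (2010) Binary response models for panel data: identification and information. \emph{Econometrica}, \textbf{78}, 159--168.

\bibitem[Coman and Poletsky(2010)]{cp} Coman, D. and Poletsky, E. A. (2010) Polynomial estimates, exponential curves and Diophantine approximation. \emph{Math. Res. Lett.}, \textbf{17}, 1125--1136.

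\bibitem[Elfving(1952)]{elfving} Elfving, G. (1952) Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, \textbf{23}, 255--262.

\bibitem[Feller et al.(2016)]{feller} Feller, C., Schorning, K., Dette, H., Bermann, G. and Bornkamp, B. (2016) Optimal designs for dose response curves with common parameters. arXiv:1603.04500.

\bibitem[Gill and Levit(1995)]{gl} Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, \textbf{1}, 59--79.

\bibitem[Kiefer and Wolfowitz(1956)]{kw} Kiefer, J. and Wolfowitz, J. (1956) Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, \textbf{27}, 887--906.

\bibitem[Montgomery and Vaughan(1974)]{mv} Montgomery, H. L. and Vaughan, R. C. (1974) Hilbert's inequality. \emph{J. London Math. Soc. (2)}, \textbf{8}, 73--82.

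\bibitem[Neyman and Scott(1948)]{ns} Neyman, J. and Scott, E. L. (1948) Consistent estimates based on partially consistent observations. \emph{Econometrica}, \textbf{16}, 1--32.

\bibitem[Nussbaum(1984)]{nussbaum} Nussbaum, M. (1984) An asymptotic minimax risk bound for estimation of a linear functional relationship. \emph{J. Multivariate Anal.}, \textbf{14}, 300--314.

\bibitem[Polyanskiy and Wu(2019)]{pw} Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Ransford(1995)]{ransford} Ransford, T. (1995) \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Schmidt(1980)]{schmidt} Schmidt, W. M. (1980) \emph{Diophantine Approximation}. Lecture Notes in Mathematics 785. Springer.

\bibitem[Schorning and Konstantinou(2017)]{sk} Schorning, K. and Konstantinou, M. (2017) Bayesian optimal designs for dose-response curves with common parameters. arXiv:1711.05704.

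\bibitem[Stefanski(1989)]{stefanski} Stefanski, L. A. (1989) Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, \textbf{18}, 4335--4358.

\bibitem[Taupin(2001)]{taupin} Taupin, M.-L. (2001) Semi-parametric estimation in the nonlinear structural errors-in-variables model. \emph{Ann. Statist.}, \textbf{29}, 66--93.

\end{thebibliography}

\end{document}
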